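# Large deviations for annealing diffusion processes above, at and below the critical cooling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the logarithmic asymptotics of the density of the annealing diffusion $dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t$ on $\mathbb R^d$, without requiring the cooling to be slow enough for equilibrium. Let $V$ satisfy standard growth conditions and let $\sigma^2(t)=c/\ln t$ for large $t$. For smooth $V$, we prove a full large deviation principle, with an explicit rate function, for every $c>0$ outside a countable set of critical constants. For Morse potentials we prove it for every $c>0$. At the critical constants, the rate function involves Eyring–Kramers prefactors.

*Key words and phrases.* Simulated annealing, large deviations, metastability, Agmon distance.

## 1. Introduction

Let $V:\mathbb R^d\to\mathbb R$ have minimum value $0$, and consider

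$$dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t,\tag{1}$$

where $\sigma(t)\downarrow0$ and $B$ is a Brownian motion independent of $X_0$. The main theorem of Márquez [15] states that

$$\lim_{t\to\infty}\sigma^2(t)\ln \mathbb P(V(X_t)\ge r)=-2r\tag{2}$$

for small $r>0$. It requires a slowly varying schedule with $\sigma^2(t)\ge c/\ln t$, where $c$ exceeds the constant $\Lambda$ that governs the spectral gap. We remove the restrictions on $r$ and $c$, and obtain the following results for the density $p_t$ of $X_t$. Section 1.2 gives the exact hypotheses.

*Large deviations.* Suppose that $V$ is smooth, that $\sigma^2(t)\ln t\to c>0$, and that no well has depth exactly $c/2$. Then $\sigma^2(t)\ln p_t\to-2I$ locally uniformly. The function $I$ is computed by filling in the wells of depth less than $c/2$ and measuring an Agmon distance from the remaining minima. It differs from $V$ when a nonglobal well is deeper than $c/2$.

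*Critical schedules.* If $V$ is a Morse function and $\sigma^2(t)=c/\ln(a+t/\ell)$, the limit exists for every $c>0$. Wells of depth exactly $c/2$ enter $I$ through $\ell$ and through the Hessians at their minima and saddles.

The following conditions are in force throughout.

**A1 (Assumptions on $V$).** $V$ is $C^2$ and:

1. $V(x)\to\infty$ as $|x|\to\infty$;
2. $\Delta V\le|\nabla V|^2+C$;
3. $V\le C(1+|\nabla V|^2)$.

**Remark 1.** These are the assumptions of [15], without the requirement that the critical set have finitely many components.

*Symbols.* $C$ denotes a positive constant that may change from line to line. We write
$$\beta_t=2/\sigma^2(t),\qquad L_t=\beta_t^{-1}\Delta-\nabla V\cdot\nabla .$$
Integrals without a specified measure are Lebesgue integrals. The law of $X_0$ ranges over a class on which $\mathbb E V(X_0)$ is bounded, and **all limits are uniform over this class**. This covers starting points in a compact set.

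Section 1.1 reviews earlier work and Section 1.2 states the theorems. Sections 2 and 3 contain the proofs.

### 1.1. Previous results

**1.1.1. Critical constants.** Let $\Phi(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $V$ along the path. The *depth* of a point $z$ is

$$D(z)=\inf\{\Phi(z,y)-V(z):V(y)<V(z)\}.$$

Thus $D=\infty$ exactly on $\operatorname{Argmin}V$. Let $\mathcal D$ be the set of finite positive values of $D$, and put

$$\Lambda=2\sup_{x,y}\{\Phi(x,y)-V(x)-V(y)\},\qquad \Lambda_1=2\sup(\mathcal D\cup\{0\})\le\Lambda .$$

For $\sigma^2(t)=c/\ln t$ with $c>\Lambda$, the law of $X_t$ follows the Gibbs distribution [4, 13, 16, 18]. For $c>\Lambda_1$, one still has $V(X_t)\to0$ in probability [14]. The constant $\Lambda_1$ is the analogue of Hajek's [11]. Fournier and Tardif [9] prove convergence under much weaker growth conditions than A1.

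**1.1.2. Convergence rates.** For slow cooling on compact manifolds, large deviation and density bounds are given in [13] and [5].

On $\mathbb R^d$, for a class of Morse potentials and $c>\Lambda$, Tang and Zhou [19] bound $\mathbb P(V(X_t)>r)$ by $Ct^{-\min\{2r/c,\,(1-\Lambda/c)/2\}+\varepsilon}$ for every $r>0$.

Wang and Zhu [20, Theorem 2.3] obtain the upper bound $t^{-2r/c+o(1)}$ for every $c>0$, with a matching lower bound under an accessibility condition. They allow degenerate global minima, but their Poincaré hypothesis excludes nonglobal wells of positive depth.

**1.1.3. Fast schedules.** Trapping under fast cooling is studied by Hwang and Sheu [14] and Miclo [17]. On finite state spaces there is a large deviation theory for general schedules [3, 6], related to the Freidlin–Wentzell hierarchy of cycles [10]. We know of no identification of the rate function of (1) for $c\le\Lambda_1$.

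**1.1.4. Tools.** We borrow the following ideas, and prove the versions that we need:

- exponentially weighted energy estimates, from Agmon [1] and Helffer and Sjöstrand [12];
- the path method for Poincaré inequalities, from [13];
- the use of a Sard property for Hamilton–Jacobi subsolutions, from [8];
- the computation of Dirichlet forms near saddles, from [2];
- the variational inequality of Donsker and Varadhan [7].

### 1.2. Statement of the results

**A2 (Assumptions on the schedule).** The function $\sigma$ is nonincreasing and tends to $0$, and $0<\sigma^2\le2$. It is $C^1$ for large $t$, and $t\sigma'(t)/\sigma(t)\to0$.

It follows that $\beta_{t/2}/\beta_t\to1$ and $\beta_t=t^{o(1)}$. We set

$$E_-=\liminf_{t\to\infty}\frac{\ln t}{\beta_t},\qquad E_+=\limsup_{t\to\infty}\frac{\ln t}{\beta_t}.$$

If $\sigma^2(t)\ln t\to c\in[0,\infty]$, both equal $c/2$.

**Remark 2.** The schedules of [15] satisfy A2. There $\sigma^2$ is eventually convex and slowly varying, so $t|(\sigma^2)'(t)|\le2(\sigma^2(t/2)-\sigma^2(t))=o(\sigma^2(t))$.

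**A3 (Complementary assumption on $V$).** Either $V$ is $C^\infty$, or $\{\nabla V=0\}$ is a countable union of sets, each connected by rectifiable curves. Single points are allowed.

**1.2.1. Large deviation principles.** For a nonempty set $S$, let $W_S=\inf_{z\in S}\Phi(\cdot,z)$, so that $W_S\ge V$. Given $E\in[0,\infty]$, put

$$M=\{D>E\}\cup\operatorname{Argmin}V,\qquad W=W_M .$$

One can picture $W$ as the landscape after it has been flooded and then drained through $M$. We call the components of $\{W>V\}$ *lakes*. Define

$$d_W(x,y)=\inf_\omega\int_0^1\big(|\nabla V|\,\mathbf 1_{\{W=V\}}\big)(\omega_u)\,|\dot\omega_u|\,du,$$

where $\omega$ runs over Lipschitz paths from $x$ to $y$. Finally, set

$$U(x,y)=\tfrac12\big[d_W(x,y)+W(y)-W(x)\big],\qquad I_E=V-W+\min_{z\in M}U(z,\cdot).\tag{3}$$

We say that $(X_t)$ *has rate function* $I$ if

$$\sigma^2(t)\ln p_t\to-2I\quad\text{uniformly on compact sets}\tag{4}$$

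and, for every Borel set $A$,

$$\lim_{t\to\infty}\sigma^2(t)\ln\mathbb P(X_t\in A)=-2\operatorname*{ess\,inf}_A I .\tag{5}$$

**Theorem 1 (Large deviations).** *Assume A1 and A2.*

*(a) If A3 holds and $[E_-,E_+]$ does not meet the closure of $\mathcal D$, then $(X_t)$ has rate function $I_{E_+}$.*

*(b) If $E_-$ exceeds every element of $\mathcal D$, then $(X_t)$ has rate function $V$. Here A3 is not needed.*

By Lemma 1 below, $\mathcal D$ is finite or is a sequence tending to $0$. The constants $c>0$ left out of (a) are those in $2\mathcal D$.

**1.2.2. Critical schedules.** Let $V$ be a Morse function, meaning that all its critical points are nondegenerate. Then A3 holds. Suppose that, for large $t$,

$$\sigma^2(t)=\frac{c}{\ln(a+t/\ell)},\qquad c,\ell>0,\quad a\in\mathbb R,\tag{6}$$

and take $E=c/2$.

There are finitely many lakes. A *cluster* is a component $K$ of the closure of their union. On $K$, the function $W$ has a constant value $h_K$ and $d_W$ vanishes, so $U(K,\cdot)$ is well defined. Let $m_K=\min_KV$ and $K_0=K\cap\{V=m_K\}$. We call $K$ *critical* if $h_K-m_K=E$.

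Let $\Sigma_K$ be the set of critical points of index one in $K\cap\{V=h_K\}$. For $q\in\Sigma_K$, let $-\mu_q$ be the negative eigenvalue of $\nabla^2V(q)$. The *sides* $q^\pm$ are the components of $\{V<h_K\}$ entered along the two corresponding directions. They may coincide.

Consider functions $\alpha$ on $\{V<h_K\}$ that are constant on each component and vanish off $K$. Set

$$Q_K(\alpha)=\sum_{q\in\Sigma_K}\frac{\mu_q\,[\alpha(q^+)-\alpha(q^-)]^2}{2\pi\,|\det\nabla^2V(q)|^{1/2}},\qquad P_K(\alpha)=\sum_{z\in K_0}\frac{\alpha(z)^2}{(\det\nabla^2V(z))^{1/2}},$$

$$\kappa_K=\min\{Q_K(\alpha):P_K(\alpha)=1\},\qquad\theta_K=\ell E\kappa_K .$$

We shall see that the minimum is attained and positive.

**Theorem 2 (All cooling constants).** *Assume A1, A2 and (6), with $V$ a Morse function. For every $c>0$, $(X_t)$ has rate function*

$$I=\min\Big\{I_E,\ \min_{K\text{ critical}}\big[V-W+E+\theta_K+U(K,\cdot)\big]\Big\}.\tag{7}$$

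No genericity is assumed: depths and saddle heights may coincide.

**Corollary 1 (Range of validity of (2)).** *Assume A1 and A2.*

*(a) If $\liminf\sigma^2(t)\ln t>\Lambda_1$, then (2) holds for all $r>0$.*

*(b) If $\limsup\sigma^2(t)\ln t<\Lambda_1$, then the limit in (2) is $0$ for all small $r>0$.*

*(c) In the setting of Theorem 2 with $c=\Lambda_1>0$, (2) holds for $0<r\le\min\theta_K$, the minimum being over critical clusters. It holds for all $r>0$ if and only if $\theta_K\ge m_K$ for every critical $K$.*

**1.2.3. Comments.** Part (a) of the corollary contains Theorem 1 of [15].

As an example, take a Morse function on $\mathbb R$ with critical points $z_0<q<z_1$, where $V(z_0)=0$, $V(z_1)=m>0$ and $V(q)=m+D$. Under (6),

$$I=\begin{cases}V&\text{on }(-\infty,z_0],\\ \min\{V,\,D+\theta\}&\text{on }[z_0,q],\\ V-m+\min\{m,\theta\}&\text{on }[q,\infty).\end{cases}$$

Here $\theta=0$ if $c<2D$, $\theta=\infty$ if $c>2D$, and $\theta=\ell D\,|V''(z_1)V''(q)|^{1/2}/2\pi$ if $c=2D$. Changing $\ell$ does not change $E_\pm$, so the exclusion of critical constants from Theorem 1 is necessary.

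We do not treat critical constants for degenerate potentials.

## 2. Proof of large deviation principles

Sections 2.1–2.3 give geometric, short-time and energy estimates. From these we derive upper bounds in Section 2.4 and lower bounds in Section 2.5. Whenever $M$ and $W$ occur, either $E>0$, or $E=0$ and $\mathcal D$ is finite.

By A1, we can fix $R_0\ge1$ such that

$$|\nabla V|^2\ge\max\{1,\ V/C,\ \Delta V/2\}\quad\text{on }\{V\ge R_0\}.\tag{8}$$

Following a curve of steepest descent gives $V(x)\ge|x|-C$. In particular, $\int e^{-V}<\infty$.

### 2.1. The landscape

We often use the inequality

$$\Phi(x,y)\le\max\{\Phi(x,x'),\Phi(x',y)\}.\tag{9}$$

It gives $W_S(y)\le\max\{W_S(x),\max_{[x,y]}V\}$, so $W_S$ is locally Lipschitz. Call a function $G$ *dominated* if $|G(x)-G(y)|\le d_W(x,y)$ for all $x,y$. Let $Z$ be the union of $\{\nabla V=0\}$ and the closure of $\{W>V\}$.

**Lemma 1.**

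*(a) For $\varepsilon>0$, the set $\{D>\varepsilon\}$ is compact, and $D$ takes finitely many values on it. In particular, $M$ is compact.*

*(b) $W-V\le H_0:=\max\big(\{0\}\cup(\mathcal D\cap[0,E])\big)$.*

*(c) Each lake is a component of some set $\{V<h\}$, and $W=h$ on it. The set $Z$ is compact.*

*(d) Let $G$ be locally Lipschitz and constant on each lake. Suppose that it agrees on $\{W=V\}$ with a function $J$ satisfying*

$$|J(x)-J(y)|\le|x-y|\max_{[x,y]}|\nabla V|\qquad(x,y\in\mathbb R^d).\tag{10}$$

*Then $G$ is dominated. In particular, $W$ is dominated.*

*Proof.* (a) The points of $\{D>\varepsilon\}$ are local minima, so the set is bounded by (8). Hence any two of its points $z,z'$ within a fixed small distance satisfy $\Phi(z,z')\le\min\{V(z),V(z')\}+\varepsilon$. This forces $V(z)=V(z')$. By (9), $\Phi(z,y)=\Phi(z',y)$ whenever $V(y)<V(z)$, so $D(z)=D(z')$. By continuity, the identities for $V$ and $\Phi$ persist when $z'$ is a limit point of the set. Both claims follow.

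(b) Given $x$ and $h>V(x)+H_0$, let $z$ minimize $V$ on the component of $\{V<h\}$ containing $x$. Then $D(z)\ge h-V(z)>H_0$. So $z\in M$ and $W(x)<h$.

(c) If $W(x)=h>V(x)$, then (9) shows that $W=h$ on the component of $\{V<h\}$ containing $x$. On the boundary of this component, $W=V=h$. Each lake contains a local minimum, so by (b) it lies in $\{V\le R_0+H_0\}$.

(d) Let $\omega$ be a Lipschitz path. The derivative of $G\circ\omega$ vanishes while $\omega$ is in a lake. At almost every other time it equals that of $J\circ\omega$, which is at most $|\nabla V(\omega)||\dot\omega|$ in absolute value. ∎

**Lemma 2.** *Under A3, if $G$ is dominated, then $G(Z)$ has Lebesgue measure zero.*

*Proof.* Around a regular point, take a coordinate box whose first coordinate is $V$. Its intersections with the sets $\{V<h\}$ are connected and nested, so at most one lake meets the box. Hence $Z$ is the union of the critical set and countably many closures of lakes. The function $G$ is constant on each such closure. It is also constant along rectifiable curves of critical points, which settles the second case of A3.

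For smooth $V$, we prove the following by induction on $n$. *If $b$ is a smooth vector-valued map on an open subset of $\mathbb R^n$, and locally $|G(x)-G(y)|\le C|x-y|\max_{[x,y]}|b|$, then $G(\{b=0\})$ is null.*

The case $n=0$ is trivial. A compact set on which $b$ vanishes to infinite order is covered by $O(\rho^{-n})$ cubes of side $\rho$, on each of which $G$ oscillates by $O(\rho^{n+1})$. Its image is therefore null. Every other zero of $b$ lies on one of the countably many hypersurfaces $\{\partial^jb_i=0,\ \nabla\partial^jb_i\ne0\}$. Compose $G$ and $b$ with local parametrizations of these hypersurfaces and apply the induction hypothesis. ∎

### 2.2. Tightness and short-time estimates

**Proposition 1.** *The process does not explode, and for every $R$,*
$$\limsup_{t\to\infty}\beta_t^{-1}\ln\mathbb P(V(X_t)\ge R)\le-\tfrac34(R-R_0).$$

*Proof.* Since $\beta_s\ge1$, A1 gives $L_sV\le C$. So there is no explosion, and $\mathbb EV(X_s)\le C(1+s)$.

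Let $T$ be the first time after $t/2$ at which $V(X)\le R_0$. For large $s$, (8) gives $L_sV\le-V/C$ on $\{V\ge R_0\}$. By Itô's formula, $\mathbb P(T>t)\le Cte^{-t/C}$. This is negligible, since $\beta_t=o(t)$.

Now put $\lambda=3\beta_t/4$. For large $t$ and $s\in[t/2,t]$, (8) gives

$$L_se^{\lambda V}=\lambda e^{\lambda V}\big[\beta_s^{-1}\Delta V-(1-\lambda/\beta_s)|\nabla V|^2\big]\le-e^{\lambda V}+C\lambda e^{\lambda R_0}.$$

Itô's formula from time $T$ yields $\mathbb E[e^{\lambda V(X_t)};T\le t]\le C\lambda e^{\lambda R_0}$. Markov's inequality completes the proof. ∎

For large $t$, set

$$f_t=p_te^{\beta_tV},\qquad F_t=\beta_t^{-1}\ln f_t,\qquad \overline F=\limsup_{t\to\infty}\,\sup F_t,\qquad \underline F=\liminf_{t\to\infty}\,\inf F_t,$$

where $\sup$ and $\inf$ are taken over the initial laws.

**Proposition 2.** *For large $t$, the density $p_t$ exists and is positive and continuous. Moreover:*

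*(a) For every closed ball $\Gamma$, $\limsup_t\sup_\Gamma|F_t|<\infty$ and*
$$\lim_{\rho\to0}\ \limsup_{t\to\infty}\ \sup\{|F_t(y)-F_t(y')|:y,y'\in\Gamma,\ |y-y'|\le\rho\}=0.$$

*(b) $\overline F\le\min\{V,\ V/4+R_0\}$.*

*(c) $J=2\underline F-V$ satisfies (10).*

*Proof.* STEP 1 (Transition density). For large $s<t$, let $v=\int_s^t\sigma^2(r)\,dr$. Girsanov's theorem, localized to balls, and Itô's formula for $\beta_rV/2$ give the transition density

$$k_{s,t}(x,y)=e^{[\beta_sV(x)-\beta_tV(y)]/2}\,\frac{e^{-|x-y|^2/2v}}{(2\pi v)^{d/2}}\ \mathbb E\exp\Big(-\int_s^t\Psi_r(\omega_r)\,dr\Big).\tag{11}$$

Here $\omega$ is the bridge of $x+\int_s^\cdot\sigma\,dB$ from $x$ to $y$, and

$$\Psi_r=\tfrac14\beta_r|\nabla V|^2-\tfrac12\Delta V-\tfrac12\beta_r'V .$$

By A1 and $\beta_r'\to0$, we have $\Psi_r\ge-C$. In particular, $k_{s,t}$ is positive and continuous in $y$.

Take $s=t-\tau$ with $\tau>0$ fixed, so that $v\sim2\tau/\beta_t$. With probability tending to one, the bridge stays in any given neighborhood of $[x,y]$. Hence, uniformly for $x,y$ in compact sets,

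$$-\frac\tau4\max_{[x,y]}|\nabla V|^2-o(1)\le\frac{\ln k_{t-\tau,t}(x,y)}{\beta_t}-\frac{V(x)-V(y)}2+\frac{|x-y|^2}{4\tau}\le o(1).\tag{12}$$

There is also a constant $C$, depending on $\Gamma$ but not on $\tau$, such that

$$k_{t-\tau,t}(x,y)\le e^{C\beta_t}\qquad(x\in\mathbb R^d,\ y\in\Gamma,\ t\ge t(\tau)).\tag{13}$$

For $x$ within distance $1$ of $\Gamma$, this follows from (11). For other $x$, apply the strong Markov property when the distance to $\Gamma$ first equals $1$. The Gaussian factor in (11) is then bounded uniformly in $v$.

STEP 2 (Proof of (a)). We have $p_t(y)=\mathbb E\,k_{t-\tau,t}(X_{t-\tau},y)$. Proposition 1, (12) and (13) with $\tau=1$ give continuity and $e^{-C\beta_t}\le p_t\le e^{C\beta_t}$ on $\Gamma$.

We can therefore choose $R$, independent of $\tau$, such that the event $V(X_{t-\tau})\ge R$ contributes at most half of $p_t(y)$ for $y\in\Gamma$ and large $t$. On the complementary event, use (12) at $y$ and at $y'$. For $|y-y'|\le\rho$ this gives

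$$F_t(y)-F_t(y')\le C(\rho+\rho/\tau+\tau)+o(1).$$

Take $\tau=\sqrt\rho$.

STEP 3 (Proof of (b) and (c)). By (a), $\overline F$ and $\underline F$ are continuous, and

$$\underline F-o(1)\le F_t\le\overline F+o(1)\quad\text{uniformly on compact sets}.\tag{14}$$

For (b), integrate $p_t$ over a small ball and use (a). Bound the integral by $1$ or by Proposition 1, and let the radius tend to $0$.

For (c), restrict the expectation in Step 2 to a small ball around $x$. By (12) and (14),

$$J(y)\ge J(x)-\frac{|x-y|^2}{2\tau}-\frac\tau2\max_{[x,y]}|\nabla V|^2 .$$

Now optimize over $\tau$. ∎

By (14), statement (4) is equivalent to $\overline F=\underline F=V-I$. It implies (5), by Laplace's principle on $A\cap\{V\le R\}$ and Proposition 1 as $R\to\infty$. So it remains only to identify $\overline F$ and $\underline F$.

### 2.3. Energy estimates

The density is a locally bounded weak solution of the Fokker–Planck equation, whose drift is $C^1$. By interior parabolic regularity, it is jointly continuous, and $\partial_tp$, $\nabla p$, $\nabla^2p$ are locally square integrable. The same holds for $f$, and

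$$\partial_tp_t=e^{-\beta_tV}L_tf_t,\qquad\partial_tf_t=L_tf_t+\beta_t'Vf_t .\tag{15}$$

**Lemma 3.** *Let $S\neq\emptyset$, and let $O$ be an open set containing $\overline S$. The following hold as $\beta\to\infty$, uniformly over $g\in H^1(\mathbb R^d)$ vanishing on $O$.*

*(a) For every compact $\Gamma$,*
$$\int_\Gamma g^2e^{-\beta W_S}\le C\beta^{2d}\int|\nabla g|^2e^{-\beta V}.$$

*(b) Let $T$ be a compact set, on a neighborhood of which $\nabla V\ne0$ and $W_S=V$. Then*
$$\frac{\beta^2}4\int_T|\nabla V|^2g^2e^{-\beta V}\le(1+o(1))\int|\nabla g|^2e^{-\beta V}.$$

*Proof.* (a) Tile $\mathbb R^d$ with closed cubes of side $1/\beta$. Let $Q_0$ be a cube containing a point $x\in\Gamma$. Join $x$ to $S$ by a path on which $V\le W_S(x)+1/\beta$. All such paths lie in one compact set.

Among the cubes met by the path, choose a chain $Q_0,\dots,Q_n$ of distinct cubes, with consecutive ones touching and $Q_n$ meeting $S$. Then $n\le C\beta^d$, and $Q_n\subset O$ for large $\beta$. Let $g_i$ be the mean of $g$ on $Q_i$, and let $Q_i^*$ be the concentric cube of triple side. By Poincaré's inequality, both $\int_{Q_i}(g-g_i)^2$ and $|Q_i|(g_i-g_{i+1})^2$ are at most $C\int_{Q_i^*}|\nabla g|^2$.

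We have $g_n=0$, the cubes $Q_i^*$ have bounded overlap, and $V\le W_S(x)+C/\beta$ on them. Thus

$$\int_{Q_0}g^2\le C(n+1)\sum_i\int_{Q_i^*}|\nabla g|^2\le C\beta^de^{\beta W_S(x)}\int|\nabla g|^2e^{-\beta V}.$$

Multiply by $e^{-\beta W_S(x)}$, use that $W_S$ is locally Lipschitz, and sum over the $O(\beta^d)$ choices of $Q_0$.

(b) Choose $\rho,\delta>0$ such that $|\nabla V|\ge4\delta$ and $W_S=V$ on the closed $\rho$-neighborhood $T^\rho$ of $T$. Set

$$\chi=\big(e^{-\delta\beta\operatorname{dist}(\cdot,T)}-e^{-\delta\beta\rho}\big)_+ .$$

Expand $|\nabla g-\frac\beta2\chi g\nabla V|^2\ge0$ and integrate by parts:

$$\int|\nabla g|^2e^{-\beta V}\ge\int\Big[\frac{\beta^2}4\chi(2-\chi)|\nabla V|^2-\frac\beta2\chi\Delta V-\frac\beta2\nabla\chi\cdot\nabla V\Big]g^2e^{-\beta V}.$$

Almost everywhere on $T$, the bracket equals $(1-o(1))\beta^2|\nabla V|^2/4$. On $T^\rho\setminus T$ we have $|\nabla\chi|\le\delta\beta(\chi+e^{-\delta\beta\rho})$, so the bracket is at least

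$$\chi\big(\beta^2|\nabla V|^2/8-C\beta\big)-C\beta^2e^{-\delta\beta\rho}\ge-C\beta^2e^{-\delta\beta\rho}.$$

Part (a) with $\Gamma=T^\rho$ absorbs this error. ∎

We next record an energy inequality. Let $\xi$ be Lipschitz with compact support and let $b$ be locally Lipschitz, both independent of $s$. Let $v$ have the regularity of $f$ and satisfy

$$\partial_sv_s\le L_sv_s\quad\text{on }\{\xi\ne0\}.\tag{16}$$

Put $w_s=(v_s-b)_+$, $g=\xi w_s$ and $N(s)=\int g^2e^{-\beta_sV}$. Since $\beta_s'V\ge0$,

$$N'(s)\le-\frac2{\beta_s}\int\nabla(\xi^2w_s)\cdot(\nabla w_s+\nabla b)\,e^{-\beta_sV}.$$

We have $\nabla(\xi^2w_s)=\xi(\nabla g+w_s\nabla\xi)$ and $\xi\nabla w_s=\nabla g-w_s\nabla\xi$. Hence, for $0<\varepsilon<1$,

$$\frac{\beta_s}2N'(s)\le\int\Big[-(1-\varepsilon)|\nabla g|^2+(1+\varepsilon)w_s^2|\nabla\xi|^2+\varepsilon^{-1}\xi^2|\nabla b|^2\Big]e^{-\beta_sV}.\tag{17}$$

We may subtract a constant from $V$ here, provided the result is nonnegative on $\{\xi\neq0\}$.

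Call a number $H\ge0$ *admissible* if $H=0$ or $H<E_-$.

**Proposition 3.** *Let $S,O,T$ be as in Lemma 3, with $T$ possibly empty. Let $\eta$ be Lipschitz with compact support $\Gamma$, and suppose that $W_S-V\le H$ on $\Gamma$, with $H$ admissible. Let $\phi$ be locally Lipschitz, with $|\nabla\phi|\le\vartheta|\nabla V|\mathbf 1_T$ a.e. on $\Gamma$ for some $\vartheta\in(0,1)$.*

*For each large $t$, let $b$ and $(v_s)_{t/2\le s\le t}$ be as above, with (16) holding on $\{\eta\ne0\}$. Suppose that, uniformly in $s$, we have $\eta w_s=0$ on $O$, $w_s\le e^{C\beta_t}$ on $\Gamma$, and, for some $\lambda\in\mathbb R$,*

$$\big(w_s^2|\nabla\eta|^2+\eta^2|\nabla b|^2\big)e^{-\beta_t(\phi+V)}\le e^{\beta_t(\lambda+o(1))}\quad\text{a.e.}\tag{18}$$

*Then*
$$\int\eta^2w_t^2e^{-\beta_t(\phi+V)}\le e^{\beta_t(\lambda+H+o(1))}.$$

*Proof.* Use (17) with $\xi=\eta e^{-\beta_t\phi/2}$, choosing $\varepsilon$ so that $(1+\varepsilon)^3\vartheta^2<1-2\varepsilon$. We have

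$$w_s^2|\nabla\xi|^2\le(1+\varepsilon)\frac{\beta_t^2}4|\nabla\phi|^2g^2+Cw_s^2|\nabla\eta|^2e^{-\beta_t\phi}.$$

Since $\beta_s/\beta_t\to1$, Lemma 3(b) and (18) give

$$\frac{\beta_s}2N'\le-\varepsilon\int|\nabla g|^2e^{-\beta_sV}+e^{\beta_t(\lambda+o(1))}.$$

By Lemma 3(a), $N'\le-r_tN+e^{\beta_t(\lambda+o(1))}$, where $r_t=C^{-1}\beta_t^{-2d-1}e^{-\beta_tH}$. Consequently

$$N(t)\le e^{C\beta_t-tr_t/2}+r_t^{-1}e^{\beta_t(\lambda+o(1))}.$$

Admissibility and $\beta_t=t^{o(1)}$ imply $tr_t/\beta_t\to\infty$, so the first term is negligible. ∎

The estimate loses a factor $e^{\beta_tH}$. We shall remove this loss by taking $S$ to be the set where the desired bound already holds, and then examining a point where $W_S-V$ is largest.

### 2.4. Upper bounds

For large $R$, take

$$\eta=\min\{1,(R-V)_+\},\qquad v_s=f_se^{R(\beta_t-\beta_s)}.\tag{19}$$

By (15), inequality (16) holds on $\{\eta\neq0\}$. By (14), $v_s\le e^{\beta_t(\overline F+o(1))}$ on $\Gamma=\operatorname{supp}\eta$. Proposition 2(b) then gives

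$$v_s^2|\nabla\eta|^2e^{-\beta_tV}\le e^{\beta_t(\lambda_R+o(1))},\qquad\lambda_R=2R_0-(R-1)/2 .\tag{20}$$

**Proposition 4.** *Assume A3. Let $G$ be dominated, and put $F=(W+G)/2$ and $S=\{\overline F\le F\}$. If $S\supset M$ and $H=\max(W_S-V)$ is admissible, then $S=\mathbb R^d$.*

*Proof.* The maximum exists because $V\le W_S\le W$ and $W=V$ off $Z$. Fix $y$ and $\delta>0$. Take $R>V(y)+1$ with $\lambda_R\le G(y)$, and use (19).

STEP 1 (The weight). By Lemma 2, $G(Z)$ has an open neighborhood $\mathcal N$ of measure at most $\delta/2$. Set

$$\phi(x)=G(y)+\vartheta\operatorname{Leb}\big([G(y),G(x)]\setminus\mathcal N\big),$$

where the interval is empty if $G(x)<G(y)$. Then $\phi\ge\phi(y)=G(y)$. For $\vartheta<1$ close enough to $1$, we also have $\phi\ge G-\delta$ on $\Gamma$.

The compact set $T=\Gamma\setminus G^{-1}(\mathcal N)$ is disjoint from $Z$, so Lemma 3(b) applies to it. Since $G$ is dominated, $|\nabla\phi|\le\vartheta|\nabla V|\mathbf 1_T$ a.e. on $\Gamma$.

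STEP 2 (The estimate). Take $b=e^{\beta_t(F+\delta)}$ and $O=\{\overline F<F+\delta/2\}$. Then $\eta w_s=0$ on $O$ for large $t$. The gradient of $b$ vanishes in the lakes. On the rest of $\Gamma$,

$$2(F+\delta)-\phi-V=G-\phi+2\delta\le3\delta .$$

Together with (20), this gives (18) with $\lambda=3\delta$.

Suppose that $\overline F(y)>F(y)+\delta$. By Proposition 2(a), along a suitable sequence of times and initial laws, $w_t\ge f_t/2$ on a small fixed ball around $y$, and $F_t$ is as close as we wish to $\overline F(y)$ there. Proposition 3 then gives $2\overline F(y)-G(y)-V(y)\le H+3\delta$.

Letting $\delta\to0$, we obtain for every $y$

$$2\overline F(y)\le G(y)+\max\{W(y),\,V(y)+H\}.\tag{21}$$

STEP 3 (Removing the loss). Choose $y$ with $W_S(y)-V(y)=H$. Then $W(y)\ge V(y)+H$, so (21) gives $y\in S$. Hence $W_S(y)=V(y)$, that is, $H=0$. Now (21) shows that every point belongs to $S$. ∎

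### 2.5. Lower bounds

For a component $Y$ of $\{V<h\}$ and $\delta>0$, we use the Lipschitz cutoff

$$\eta=\mathbf 1_Y\min\{1,(h-V)/\delta\}.\tag{22}$$

**Lemma 4.** *Let $u\in\mathbb R$, and suppose that $S=\{x\in Y:\underline F(x)\ge u\}$ is nonempty. If $H=\max_{\overline Y}(W_S-V)$ is admissible, then $S=Y$.*

*Proof.* Apply Proposition 3 with (22) and

$$\phi=0,\qquad b=-1,\qquad v_s=-f_se^{-\beta_t(u-\delta)},\qquad O=\{\underline F>u-\delta/2\}.$$

Inequality (16) follows from (15). Since $w_s\le1$, (18) holds with $\lambda=\delta-h$.

If $y\in Y$ and $\underline F(y)<u-\delta$, then $w_t\to1$ near $y$ along a sequence. Hence $-V(y)\le H+\delta-h$. Letting $\delta\to0$, we find that $V\ge h-H$ on $Y\setminus S$.

We have $W_S<h$ on $Y$ and $W_S=V$ on $\partial Y$. So $H$ is attained at some $y\in Y$, and $V(y)=W_S(y)-H<h-H$. Thus $y\in S$ and $H=0$. It follows that $Y\setminus S$ is empty. ∎

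**Proposition 5.** *If $H_0\le E_-$, then $\underline G=2\underline F-W$ is dominated.*

*Proof.* Let $Y$ be a lake at level $h$, and let $u$ be any value of $\underline F$ on $Y$. In Lemma 4 we have $H<h-\min_YV\le H_0$, so $H$ is admissible. Hence $\underline F$ is constant on $Y$. Apply Proposition 2(c) and Lemma 1(d). ∎

**Lemma 5.** *If $D(z)>E_+$ or $V(z)=0$, then $\underline F(z)\ge V(z)$.*

*Proof.* Put $\widetilde V=V-V(z)$. There are two cases.

- If $V(z)>0$, choose $\delta>0$ with $E_++3\delta<D(z)$. Take $h=V(z)+E_++3\delta$, and let $\eta$ be the cutoff (22) for the component containing $z$.
- If $V(z)=0$, take $h=\delta=1$ and $\eta=1$.

In both cases $\widetilde V\ge0$ on $\{\eta\ne0\}$.

For large $t$, choose $s<t$ with $\beta_s=\sqrt{\beta_t}$. By Proposition 2(a), $p_s\ge e^{-A\beta_s}$ on $\{V\le h\}$ for some fixed $A$. For $s\le r\le t$, set

$$w_r=\big(1-e^{A\beta_s}p_re^{\beta_r\widetilde V}\big)_+,\qquad N(r)=\int\eta^2w_r^2e^{-\beta_r\widetilde V}.$$

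The function $-p_re^{\beta_r\widetilde V}$ satisfies (16), so (17) applies with $\widetilde V$ in place of $V$.

In the first case, $N(s)=0$ and

$$N(t)\le C\int_s^\infty e^{-\beta_r(E_++2\delta)}\,dr\le Ce^{-\delta\beta_s},$$

because $e^{-\beta_r(E_++\delta)}$ is integrable.

In the second case, use (17) with $\xi=\min\{1,(n-|x|)_+\}$ and let $n\to\infty$. Since $\int e^{-V}<\infty$,

$$N(t)\le N(s)\le\int_{\{V>1\}}e^{-\beta_sV}\le Ce^{-\beta_s}.$$

In both cases $N(t)=o(\beta_t^{-d})$. Therefore $w_t\le1/2$ at some point within distance $1/\beta_t$ of $z$. At that point, $p_t\ge C^{-1}e^{-A\sqrt{\beta_t}}$. Proposition 2(a) completes the proof. ∎

### 2.6. Proof of Theorem 1

Take $E=E_+$. In both parts of the theorem, $H_0$ is admissible.

(a) The function

$$G=\max_{z\in M}\,[V(z)-d_W(z,\cdot)]$$

is dominated, and $F=(W+G)/2$ equals $V-I_E$. On $M$ we have $\overline F\le V\le F$. Proposition 4 applies, with $H\le H_0$, and gives $\overline F\le F$.

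By Lemma 5, $\underline G\ge V$ on $M$. Proposition 5 then gives $\underline G\ge G$ everywhere, that is, $\underline F\ge F$.

(b) Here $M=\operatorname{Argmin}V$. Apply Proposition 3 with (19), $S=M$, $\phi=0$, $b=e^{\delta\beta_t}$ and $O=\{\overline F<\delta/2\}$. By (20), we may take $\lambda=\lambda_R$. If $\overline F(y)>\delta$, we would get $2\overline F(y)-V(y)\le\lambda_R+H_0$ for all large $R$, which is impossible. Hence $\overline F\le0$.

By Lemma 5, $\underline F\ge0$ on $M$. Given $y$, choose $h$ so large that one component of $\{V<h\}$ contains both $M$ and $y$. Lemma 4 with $u=0$ gives $\underline F(y)\ge0$. ∎

## 3. Proof of the results for critical schedules

We now work under the hypotheses of Theorem 2. Thus $E_-=E_+=E$. For large $t$ we can use $\beta=\beta_t$ as the time variable, with

$$dt/d\beta=\ell Ee^{\beta E}.\tag{23}$$

Write
$$\mathcal E_\beta(g)=\beta^{-1}\int|\nabla g|^2e^{-\beta V},\qquad n_\beta=(2\pi/\beta)^{d/2}.$$

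### 3.1. The Dirichlet form near a critical cluster

Fix a critical cluster $K$, and drop the subscript from $h,m,\Sigma,Q,P,\kappa$. The set $K$ is disjoint from $M$, since the points of $M$ are local minima at which $W=V$. Take a bounded open neighborhood $\Omega$ of $K$, so small that $\overline\Omega\cap Z=K$ and $V>m$ on $\overline\Omega\setminus K_0$. We need three geometric facts.

(i) *Each $\alpha$ extends to a locally constant function on $\{V\le h\}\setminus\Sigma$ that vanishes off $K$.*

Let $x\in K$ with $V(x)=h$. This point is not a local minimum. If it is regular, the claim is clear near $x$. If it is critical, write nearby points as $x+(u,u')$, with $u$ and $u'$ in the negative and positive subspaces of the Hessian. Any such point of $\{V\le h\}\setminus\{x\}$ has $u\ne0$. By convexity in $u'$, the segment from this point to $x+(u,0)$ lies in $\{V<h\}$, apart from its first endpoint. So $\{V<h\}$ is dense in $\{V\le h\}$ near $x$, and it has one local component there, or two if $x\in\Sigma$.

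(ii) *A side $q^\pm$ that is not contained in $K$ meets $M$.*

On this side, $W\le h$ by (9). Equality at some point would make the side a lake with $q$ in its closure, and hence a subset of $K$. So $W<h$ there, which proves the claim.

(iii) *$Q$ is positive definite, so $\kappa$ is attained and positive.*

If $Q(\alpha)=0$, then $\alpha$ extends to a locally constant function on all of $\{V\le h\}$. If also $\alpha\ne0$, then $K$ is open and closed in $\{V\le h\}$. Thus $V>h$ on the boundary of a small neighborhood of $K$ that avoids $M$. This contradicts $W=h$ on $K$.

**Lemma 6.** *As $\beta\to\infty$, statements (a) and (b) hold uniformly over $g\in H_0^1(\Omega)$.*

*(a) For each open neighborhood $O$ of $K_0$, there is $\delta>0$ such that $\int_{O^c}g^2e^{-\beta V}\le e^{\beta(E-\delta)}\mathcal E_\beta(g)$.*

*(b) $\kappa\int g^2e^{-\beta V}\le(1+o(1))\,e^{\beta E}\mathcal E_\beta(g)$.*

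*(c) Given $\alpha$ and $\varepsilon>0$, there are functions $\psi_\beta\in C_c^1(\Omega)$ such that, for large $\beta$,*
$$\mathcal E_\beta(\psi_\beta)\le(Q(\alpha)+\varepsilon)\,n_\beta e^{-\beta h}.$$
*They equal $\alpha$ on a fixed neighborhood of $K_0$ and are $C^1$ in $\beta$, with $\psi_\beta$ and $\partial_\beta\psi_\beta$ uniformly bounded.*

*Proof.* Part (a) follows from Lemma 3(a) with $S=M$, since $W-V<E$ on $\overline\Omega\setminus K_0$.

For (b) and (c), fix a small $\varepsilon>0$. At each $q\in\Sigma$, take centered orthonormal coordinates $(x_1,x')$ in which $\nabla^2V(q)=\operatorname{diag}(-\mu,A)$, with $x_1>0$ pointing into $q^+$. Choose $r$ so small that the closed balls $\overline B(q,2r)$ are disjoint, lie in $\Omega\setminus K_0$, and have the structure described in (i). We also require that on these balls

$$\big|V-h+\tfrac12\mu x_1^2-\tfrac12x'\cdot Ax'\big|\le\tfrac\varepsilon2\big(\mu x_1^2+x'\cdot Ax'\big).\tag{24}$$

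Both parts use the Gaussian identity

$$\frac1\beta\,\frac{\int e^{-\beta x'\cdot Ax'/2}\,dx'}{\int e^{-\beta\mu x_1^2/2}\,dx_1}=n_\beta\,\frac{\mu}{2\pi|\det\nabla^2V(q)|^{1/2}}.\tag{25}$$

(b) Normalize $g$ by $\mathcal E_\beta(g)=n_\beta e^{-\beta h}$. At each $q$, take a cylinder $\{|x_1|\le r,\ |x'|\le r'\}$, with $r'<r$ so small that its bases lie in $q^\pm$.

In each lake of $K$ and each side $q^\pm$, choose a relatively compact smooth connected domain. Make it contain all the bases and all the points of $K_0\cup M$ that lie in that component. On these domains $V\le h-\delta$ for some $\delta>0$, so $\int|\nabla g|^2$ over them is exponentially small.

By Poincaré's inequality, $g$ is exponentially close in $H^1$ to a constant on each domain. For sides outside $K$, this constant can be taken to be $0$, by (ii) and because $g$ vanishes near $M$. These constants define a function $\alpha$. By the trace theorem, $g$ is also exponentially close to $\alpha$ in $L^2$ on the bases.

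By (24) and the Cauchy–Schwarz inequality in $x_1$, the cylinder at $q$ contributes to $\mathcal E_\beta(g)$ at least

$$\frac{e^{-\beta h}}{\beta}\ \frac{\int_{|x'|\le r'}[g(r,x')-g(-r,x')]^2\,e^{-\beta(1+\varepsilon)x'\cdot Ax'/2}\,dx'}{\int e^{-\beta(1-\varepsilon)\mu x_1^2/2}\,dx_1}.$$

Summing over $q$ and using (25), we get $Q(\alpha)\le1+C\varepsilon+o(1)$. In particular, $\alpha$ is bounded, by (iii). Part (a) and Laplace's method give

$$\int g^2e^{-\beta V}=n_\beta e^{-\beta m}\,(P(\alpha)+o(1)).$$

Since $\kappa P\le Q$, $h-m=E$ and $\varepsilon$ is arbitrary, (b) follows.

(c) By (24), there is $\rho>0$ such that $|x_1|>\rho$ on $\{V\le h\}\cap\{r\le|x|\le2r\}$. Set

$$\psi_q(x)=\alpha(q^-)+[\alpha(q^+)-\alpha(q^-)]\int_{-\infty}^{x_1}j_\beta(u)\,du,$$

where $j_\beta$ is the probability density on $[-\rho,\rho]$ proportional to $e^{-\beta(1+\varepsilon)\mu u^2/2}$.

Let $\Gamma=\{V\le h\}\setminus\bigcup_qB(q,r)$. By (i), there is $\widetilde\alpha\in C_c^1(\Omega)$ that equals $\alpha$ on the compact set $\Gamma$ and is locally constant near it. Take smooth cutoffs $\chi_q$ supported in $B(q,2r)$ and equal to $1$ on $B(q,r)$, and put

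$$\psi_\beta=\Big(1-\sum_q\chi_q\Big)\widetilde\alpha+\sum_q\chi_q\psi_q .$$

To make this function $C^1$, multiply $j_\beta$ by a fixed smooth cutoff supported in $(-\rho,\rho)$, with values in $[0,1]$ and equal to $1$ near $0$, and renormalize. This increases $j_\beta$ by a factor of at most $1+o(1)$.

The gradient of $\psi_\beta$ is $O(\sqrt\beta)$ and vanishes on a fixed neighborhood of $\Gamma$. So the energy outside the balls $B(q,r)$ is $O(e^{-\beta(h+\delta)})$ for some $\delta>0$. By (24) and (25), the energy inside them is at most $(Q(\alpha)+C\varepsilon+o(1))\,n_\beta e^{-\beta h}$. The other properties follow from the formula for $\psi_\beta$. Renaming $\varepsilon$ gives (c). ∎

### 3.2. Proof of Theorem 2

Below, $K$ ranges over the critical clusters. Put $\gamma_K=m_K-E-2\theta_K$ and

$$G=\max\Big\{\max_{z\in M}[V(z)-d_W(z,\cdot)],\ \max_K[\gamma_K-d_W(K,\cdot)]\Big\}.\tag{26}$$

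This function is dominated, and (7) reads $I=V-(W+G)/2$. With $\overline G=2\overline F-W$, we must prove that $\overline G\le G\le\underline G$.

STEP 1 (Reduction of the upper bound). Let $\overline\gamma_K=\max_{K_0}\overline G$ and

$$G^*=\max\Big\{G,\ \max_K[\overline\gamma_K-d_W(K,\cdot)]\Big\}.$$

The set $S=\{\overline G\le G^*\}$ contains $M$. It also contains $\bigcup_KK_0=\{W-V\ge E\}$. Hence $\max(W_S-V)<E$, and Proposition 4 gives $\overline G\le G^*$ everywhere. It therefore suffices to show that $\overline\gamma_K\le G(K)$ for every $K$.

Suppose not. Among the clusters with $\overline\gamma_K>G(K)$, choose one for which $\overline\gamma_K$ is largest. Shrink its neighborhood $\Omega$ so that $G<\overline\gamma_K$ on $\overline\Omega$. Each point of $\overline\Omega\setminus K$ lies outside $Z$, and so has positive $d_W$-distance from every cluster. By the choice of $K$,

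$$2\overline F-V=\overline G\le G^*<\overline\gamma_K\quad\text{on }\overline\Omega\setminus K.\tag{27}$$

STEP 2 (Loss of mass). Take $\eta\in C_c^1(\Omega)$ equal to $1$ near $K$. Put $g=\eta f_t$ and $N=\int g^2e^{-\beta V}$. By (15) and (23),

$$\frac{dN}{d\beta}=2\ell Ee^{\beta E}\Big[-\mathcal E_\beta(g)+\frac1\beta\int f_t^2|\nabla\eta|^2e^{-\beta V}\Big]+\int Vg^2e^{-\beta V}.$$

By (27), the term containing $\nabla\eta$ is at most $e^{\beta(\overline\gamma_K+E-\delta)}$ for some $\delta>0$. For any $\varepsilon>0$, Lemma 6(a) bounds the last integral by $(m_K+\varepsilon)N+o(1)e^{\beta E}\mathcal E_\beta(g)$. Lemma 6(b) now gives, for large $\beta$,

$$\frac{dN}{d\beta}\le(m_K-2\theta_K+2\varepsilon)N+e^{\beta(\overline\gamma_K+E-\delta)}.$$

At a fixed large time, $N$ is bounded uniformly over the initial laws. Gronwall's lemma gives the second inequality below, and Proposition 2(a), applied near $K_0$, gives the first:

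$$\overline\gamma_K+E\le\limsup_{\beta\to\infty}\,\sup\,\beta^{-1}\ln N\le\max\{m_K-2\theta_K,\ \overline\gamma_K+E-\delta\}.$$

Thus $\overline\gamma_K\le\gamma_K\le G(K)$, a contradiction. This proves $\overline G\le G$.

STEP 3 (Survival). Let $K$ satisfy $G(K)=\gamma_K$, so that $I=\theta_K$ on $K_0$. Write $I_t=-\beta_t^{-1}\ln p_t$. By Step 2,

$$I_t(z)\ge\theta_K-o(1)\qquad(z\in K_0).\tag{28}$$

Choose $\alpha$ with $P_K(\alpha)=1$ and $Q_K(\alpha)=\kappa_K$. Take $\psi_\beta$ from Lemma 6(c), and set

$$\nu_\beta=n_\beta^{-1}\psi_\beta^2e^{-\beta(V-m_K)},\qquad\Theta=\int\nu_\beta\ln p_t .$$

By Laplace's method, $\nu_\beta\,dx$ converges weakly to the probability measure $\sum_{z\in K_0}\pi_z\delta_z$, where $\pi_z=\alpha(z)^2(\det\nabla^2V(z))^{-1/2}$. We estimate the two terms of $d\Theta/d\beta$.

For the first, use (15) and the pointwise inequality $\nabla f\cdot\nabla(\psi^2/f)\le|\nabla\psi|^2$. They give

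$$\int\nu_\beta\frac{\partial_tp_t}{p_t}\ge-n_\beta^{-1}e^{\beta m_K}\mathcal E_\beta(\psi_\beta)\ge-(\kappa_K+\varepsilon)e^{-\beta E}.$$

For the second, note that $\partial_\beta\psi_\beta$ is bounded and vanishes near $K_0$. Therefore

$$\int\partial_\beta\nu_\beta\,\ln p_t=-\int I_t\,\Big[\frac d2-\beta(V-m_K)\Big]\nu_\beta+o(1).$$

The signed measure $[d/2-\beta(V-m_K)]\nu_\beta\,dx$ has bounded total variation and concentrates on $K_0$. Its mass on a small fixed ball around each $z\in K_0$ tends to $0$, because the minimum is nondegenerate. By Proposition 2(a), the integral on the right tends to $0$.

With (23), we obtain $d\Theta/d\beta\ge-\theta_K-\ell E\varepsilon-o(1)$. Integrate, divide by $\beta$, use Proposition 2(a) again, and let $\varepsilon\to0$. This gives

$$\sum_{z\in K_0}\pi_zI_t(z)\le\theta_K+o(1).$$

In view of (28), $I_t(z)\to\theta_K$ at any $z$ with $\pi_z>0$. At such a point, $\underline G(z)=\gamma_K$.

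STEP 4 (Conclusion). Since $H_0\le E$, Proposition 5 shows that $\underline G$ is dominated. By Lemma 5 and Step 3, it lies above each term of (26) that comes from $M$ or from a cluster with $G(K)=\gamma_K$.

For any other critical cluster,
$$G\ge G(K)-d_W(K,\cdot)>\gamma_K-d_W(K,\cdot),$$
so its term never attains the maximum in (26). Hence $\underline G\ge G$. ∎

### 3.3. Proof of Corollary 1

(a) Apply Theorem 1(b). The essential infimum of $V$ on $\{V\ge r\}$ is $r$, since each set $\{r<V<r+\varepsilon\}$ is open and nonempty.

(b) There is a point $z$ with $V(z)>0$ and $D(z)>E_+$. By Lemma 5 and (14), every neighborhood of $z$ has probability $e^{-o(\beta_t)}$. The claim follows for $r<V(z)$.

(c) Here $M=\operatorname{Argmin}V$. Comparing the two parts of Theorem 1 for a larger cooling constant shows that $I_E=V$. Since $W$ is dominated,

$$U(K,y)\ge\max\{0,\,W(y)-h_K\}.$$

Also $W-V\le E$. So the term of (7) coming from $K$ is at least $\max\{\theta_K,\ V+\theta_K-m_K\}$. This gives $\min\{V,\min_K\theta_K\}\le I\le V$, which proves the first assertion. It also gives $I=V$ when $\theta_K\ge m_K$ for all $K$.

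Conversely, suppose that $\theta_K<r<m_K$. The set $\{V\ge r\}$ contains a neighborhood of $K_0$, and $I\le\theta_K$ on $K_0$. Since $I$ is continuous, (5) shows that (2) fails. ∎
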